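# Lesions of the Hopfield model: order above the spin-glass temperature and a square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hopfield model with $\alpha N$ independent unbiased binary patterns is paramagnetic above $T_{\rm SG}=1+\sqrt\alpha$. We ask whether it stays so when a fraction $\delta$ of the neurons, chosen with knowledge of the patterns, is deleted. For each fixed $\alpha>0$ we prove that the highest temperature at which such a lesion can create long-range order is $T_{\rm SG}+\sqrt{(\alpha+\sqrt\alpha)\delta}-\delta/2+O(\delta^{3/2})$ as $\delta\to0$. For small $\alpha$ we also optimize over all lesions and all external fields, and find the threshold $1+2\sqrt\alpha-\frac43(\pi/2)^{1/4}\alpha^{3/4}+O(\alpha^{11/12})$. Between $T_{\rm SG}$ and this threshold some lesion orders the network. Above it the susceptibility is bounded uniformly over all lesions and fields.

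## 1 Introduction

A neural network is expected to tolerate the loss of some of its neurons. In an Ising ferromagnet such a loss can only weaken correlations, by Griffiths' inequality. When the synapses have both signs this protection is absent, and a damaged network might order at a temperature where the intact one does not.

For the Hopfield model [1], Amit, Gutfreund and Sompolinsky [2] located the boundary of the paramagnetic phase at $T_{\rm SG}=1+\sqrt\alpha$, where $\alpha$ is the number of patterns per neuron. Talagrand [3] treated that phase rigorously, and the limiting free energy is now known at all temperatures [4]. These results also cover a lesion chosen independently of the patterns. If a fraction $s$ of the neurons survives, what remains is again a Hopfield model, and its transition temperature falls to $s+\sqrt{\alpha s}$.

Nakanishi and Takayama (NT) [5] studied the model sample by sample, in the manner of Thouless, Anderson and Palmer (TAP) [6]. They summed an infinite series of cluster terms in Plefka's expansion [7] and obtained the transition temperature from

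$$T+\frac{\alpha}{T-1}=J_{\max},\qquad J_{\max}=1+2\sqrt\alpha. \tag{1}$$

Here $J_{\max}$ is the largest eigenvalue of the interaction matrix, and the fraction comes from the clusters. They observed that $T_{\rm SG}$ is a double root of (1).

This observation motivates the present work, because a double root is very sensitive to perturbations. The cluster term depends only on how many neurons fluctuate, whereas $J_{\max}$ depends on which ones do. Deleting the $\delta N$ neurons on which a top eigenvector is smallest should lower the first by order $\delta$ and the second only by order $\delta^3$. One root of (1) should then move *up* by order $\sqrt\delta$.

Our purpose is to prove that the Gibbs measure really behaves in this way, and that for small $\delta$ no other lesion does appreciably better. The difficulty is that the surviving patterns are no longer independent, so exponentially many networks must be controlled at once.

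In section 2 we establish the TAP free energy for all lesions simultaneously, at every $T>T_{\rm SG}$. The transition temperature is found in section 3. Section 4 treats arbitrary lesions and fields for small $\alpha$, and section 5 compares the results with earlier work.

## 2 TAP Free Energy of Lesioned Networks

Fix $\alpha>0$ and put $p=\lfloor\alpha N\rfloor$. Let $\xi_1,\dots,\xi_N$ be independent and uniform on $\{\pm1\}^p$. Let $A$ be the $N\times p$ matrix with rows $a_i=\xi_i/\sqrt N$, and set

$$K=AA^{\sf T},\qquad W=A^{\sf T}A,\qquad \mathcal H(x)=\frac\beta2|A^{\sf T}x|^2,\qquad \beta=\frac1T .$$

The off-diagonal entries of $K$ are the Hebbian couplings. Its diagonal does not affect the Gibbs measure.

Let $S\subseteq\{1,\dots,N\}$ be the set of surviving neurons and $s=|S|/N$. Vectors indexed by $S$ are extended by zero. Put

$$Z_S=2^{-|S|}\sum_{\sigma\in\{\pm1\}^S}e^{\mathcal H(\sigma)},$$

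and let $G_S$ be the corresponding Gibbs measure. We write $\chi_S$ for the largest eigenvalue of the correlation matrix $\langle\sigma\sigma^{\sf T}\rangle$. The overlap $R=\sigma\cdot\sigma'/N$ of two replicas satisfies

$$(\chi_S/N)^2\le\langle R^2\rangle\le\chi_S/N. \tag{2}$$

Thus $\chi_S$ is of order $N$ exactly when the spin-glass order parameter does not vanish.

"With high probability" (w.h.p.) refers to the patterns, as $N\to\infty$. In sections 2 and 3 and Appendix A, constants may depend on $\alpha$ and $T$.

We use two known facts about the matrices. Put $\lambda_+=(1+\sqrt\alpha)^2$.

* **(R1)** $\|K\|\to\lambda_+$ in probability [8], and $\mathbb P(\|K\|>C_0)\le e^{-N}$ for some $C_0=C_0(\alpha)$ [9, Theorem 4.4.5].
* **(R2)** Let $M$ be $K$ or $W$, and let $\varrho_M$ be its limiting Marchenko–Pastur law. For continuous $f$, $\max_{i,j}|f(M)_{ij}-\delta_{ij}\int f\,d\varrho_M|\to0$ in probability. This is [8, Theorem 2.5] for resolvents, and follows for general $f$ by uniform approximation.

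We also use an elementary bound. Let $x^1,\dots,x^n\in\mathbb R^N$ have Gram matrix $Q_{ab}=x^a\cdot x^b/N$. If $\gamma\ge0$ and $\gamma\|Q\|<1$, Gaussian linearization and $\cosh u\le e^{u^2/2}$ give

$$\mathbb E\exp\Big(\frac\gamma2\sum_a|A^{\sf T}x^a|^2\Big)\le\det(1-\gamma Q)^{-p/2}. \tag{3}$$

For $T>1$ and $m\in[-1,1]^S$, put $q=|m|^2/N$ and

$$\Phi_S(m)=\frac1N\Big[\mathcal H(m)-\sum_{i\in S}I(m_i)\Big]+\varphi(s-q), \tag{4}$$

where

$$I(x)=\frac{1+x}2\ln(1+x)+\frac{1-x}2\ln(1-x),\qquad \varphi(d)=-\frac\alpha2\ln(1-\beta d).$$

For the intact network, $\Phi_S$ equals $-\beta F/N$ up to an additive constant, where $F$ is the resummed TAP free energy of NT. Note that $x^2/2\le I(x)\le x^2/2+x^4$.

**Proposition 1.** *Let $T>T_{\rm SG}$ and $\varepsilon>0$. There is $c>0$ such that w.h.p. the following hold for all $S$ simultaneously.*

1. *$N^{-1}\ln Z_S\ge\Phi_S(m)-\varepsilon$ for all $m\in[-1,1]^S$.*
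2. *$N^{-1}\ln[Z_SG_S(B)]\le\sup_B\Phi_S+\varepsilon$ for all convex $B\subseteq[-1,1]^S$.*
3. *If $\chi_S\le cN$, then $N^{-1}\ln Z_S\le\Phi_S(0)+\varepsilon$.*

*Proof.* Part 1 is proved in Appendix A. For the other parts, fix a large integer $n$. Call an $n$-tuple $\sigma^1,\dots,\sigma^n\in\{\pm1\}^S$ *regular* if its overlaps $R_{ab}$, $a\ne b$, lie in $[r,r+n^{-2}]$, where $r$ is the least of them.

Let $m=n^{-1}\sum_a\sigma^a$ and $\rho^a=\sigma^a-m$. Then

$$\sum_a\mathcal H(\sigma^a)=n\mathcal H(m)+\sum_a\mathcal H(\rho^a).$$

For a regular tuple, the Gram matrix of the $\sigma^a$ is within $1/n$ in operator norm of $(s-r)+r\mathbf 1\mathbf 1^{\sf T}$. Hence the Gram matrix $Q$ of the $\rho^a$ has $\|Q\|\le s-r+1/n$. Also $q\le r+3/n$, so $\|Q\|\le s-q+4/n$. By (3),

$$\mathbb E\,e^{\sum_a\mathcal H(\rho^a)}\le e^{nN\varphi(s-q)+CN},$$

with $C$ independent of $n$. Since $\binom nk2^{-n}\le e^{-nI(2k/n-1)}$, summing site by site gives

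$$\mathbb E\sum_S\sum_{\rm regular}2^{-n|S|}\exp\Big(\sum_a\mathcal H(\sigma^a)-nN\Phi_S(m)\Big)\le e^{CN}(n+2)^N .$$

By Markov's inequality, w.h.p. we have, for all $S$ and all sets $B$,

$$Z_S^n\,G_S^{\otimes n}(\text{regular},\ m\in B)\le(C'n)^N\exp\big(nN\sup_B\Phi_S\big). \tag{5}$$

Next, $n$ independent samples from *any* measure on $\{\pm1\}^S$ are regular with probability at least some $c_n>0$. To see this, take $n'$ samples, divide $[-1,1]$ into $2n^2$ equal intervals, and colour each pair by the interval containing its overlap. For $n'=n'(n)$ large, Ramsey's theorem provides a regular sub-tuple. Hence $c_n=1/\binom{n'}n$ will do.

Apply this to $G_S(\cdot\,|B)$. If $B$ is convex, the mean of the samples lies in $B$. The left side of (5) is therefore at least $c_n[Z_SG_S(B)]^n$. Taking $n$ large proves part 2.

Finally suppose $\chi_S\le N/(4n^6)$. By (2) and a union bound, all $|R_{ab}|\le n^{-2}/2$ with $G_S^{\otimes n}$-probability at least $1/2$. Such a tuple is regular and has $q\le2/n$. Since $\Phi_S(m)\le\Phi_S(0)+\beta\|K\|q/2$, part 3 follows from (5) for large $n$. ∎

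## 3 Transition Temperature

We call the pair $(T,\delta)$ *stable* if

$$\max_{|S|\ge(1-\delta)N}\chi_S/N\to0\quad\text{in probability}.$$

We call it *unstable* if this maximum w.h.p. exceeds a positive constant. Define

$$\Lambda(T,\delta)=T+\frac{\alpha T}{T-1+\delta},\qquad \omega(\delta)=\mathbb E\big[g^2;\,|g|\le g_\delta\big],$$

where $g$ is standard normal and $\mathbb P(|g|\le g_\delta)=\delta$. For small $\delta$, $\omega=\frac\pi6\delta^3+O(\delta^5)$.

At $\delta=0$ the equation $\Lambda=\lambda_+$ is (1). For $\delta>0$ the double root splits, and the larger root is

$$T_+(\delta)=1+\sqrt\alpha-\frac\delta2+\sqrt{(\alpha+\sqrt\alpha)\,\delta+\frac{\delta^2}4}. \tag{6}$$

**Theorem 1.** *Let $\alpha>0$, $0<\delta<1$ and $T>T_{\rm SG}$.*

*(a) If $\Lambda(T,\delta)>\lambda_+$, that is, if $T>T_+(\delta)$, then $(T,\delta)$ is stable.*

*(b) If $\Lambda(T,\delta)<\lambda_+(1-2\omega)/(1-\omega)$, then $(T,\delta)$ is unstable. For $\delta<\delta_0(\alpha)$ this holds whenever $T_{\rm SG}<T<T_+(\delta)-C_\alpha\delta^{5/2}$.*

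*Proof of (a).* We first show that $m=0$ is a global maximizer of $\Phi_S$, up to a vanishing error. This follows by comparison with the intact network at its critical point.

For the intact network at any $T'>T_{\rm SG}$, (3) and Markov's inequality give $N^{-1}\ln Z\le\varphi(1)+o(1)$. Combine this with part 1 of Proposition 1 and let $T'\downarrow T_{\rm SG}$. Uniformly in $m\in[-1,1]^N$ we obtain

$$\frac{|A^{\sf T}m|^2}N\le\frac{2T_{\rm SG}}N\sum_iI(m_i)+\int_0^q\frac{\alpha T_{\rm SG}}{T_{\rm SG}-1+u}\,du+o(1), \tag{7}$$

where $o(1)$ tends to zero in probability. On the other hand, (4) gives

$$2T[\Phi_S(m)-\Phi_S(0)]=\frac{|A^{\sf T}m|^2}N-\frac{2T}N\sum_iI(m_i)-\int_0^q\frac{\alpha T}{T-s+u}\,du. \tag{8}$$

Insert (7), and use $I(x)\ge x^2/2$ and $s\ge1-\delta$. The right side of (8) is then at most

$$\int_0^q\Big[T_{\rm SG}-T+\frac{\alpha T_{\rm SG}}{T_{\rm SG}-1+u}-\frac{\alpha T}{T-1+\delta+u}\Big]du+o(1).$$

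At $u=0$ the integrand equals $\lambda_+-\Lambda$. It is nonincreasing on $[0,1]$, as one sees by differentiating and noting that $(T-1+u)/\sqrt T$ increases with $T$. Therefore, uniformly in $S$ and $m$,

$$\Phi_S(m)\le\Phi_S(0)-\frac{\Lambda-\lambda_+}{2T}\,q+o(1). \tag{9}$$

Fix $\varepsilon>0$. For a unit vector $e$, let $B=\{m:e\cdot m\ge\sqrt{\varepsilon N}\}$. This set is convex, and $q\ge\varepsilon$ on it. By (9) and parts 1 and 2 of Proposition 1, w.h.p. $G_S(B)\le e^{-cN}$ for all admissible $S$ and all $e$. Hence $\chi_S\le\varepsilon N+2Ne^{-cN}$, which proves (a).

*Proof of (b).* The lesion is found by power iteration. Let $g$ be an independent standard Gaussian vector in $\mathbb R^N$. For a large fixed $k$ put

$$v=M_{2k}^{-1/2}K^kg,\qquad M_{2k}=\int x^{2k}d\varrho_K .$$

Delete the $\lfloor\delta N\rfloor$ neurons with the smallest $|v_i|$.

By (R2), the conditional covariances of the $v_i$ converge uniformly to $\delta_{ij}$. By Chebyshev's inequality, their empirical law converges to the standard normal law, together with its second moment. In the same way

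$$\frac{|Kv-\lambda_+v|^2}N\to\frac1{M_{2k}}\int(x-\lambda_+)^2x^{2k}d\varrho_K ,$$

and this limit tends to zero as $k\to\infty$.

Let $w$ be the restriction of $v$ to the deleted sites and the sites with $|v_i|>L$. Put $v'=v-w$. Then $v'$ is supported on $S$, its entries are bounded by $L$, and $|v'|^2=|v|^2-|w|^2$. Since $K\succeq0$ and $w\cdot v=|w|^2$,

$$v'^{\sf T}Kv'\ge\lambda_+\big(|v|^2-2|w|^2\big)-3|v|\,|Kv-\lambda_+v| .$$

Moreover $|w|^2/N\to\omega$ as $N\to\infty$ and then $L\to\infty$. By the hypothesis we may fix $k$, $L$ and $\gamma>0$ such that w.h.p.

$$v'^{\sf T}Kv'\ge(\Lambda+2\gamma)|v'|^2 .$$

Take $m=\tau v'$ with $0<\tau\le1/L$. Then (8) gives

$$2T[\Phi_S(m)-\Phi_S(0)]\ge q\,\big(2\gamma-2T\tau^2L^2-o(1)\big).$$

For small fixed $\tau$ this is bounded below by a positive constant. By part 1 of Proposition 1, $N^{-1}\ln Z_S$ exceeds $\Phi_S(0)$ by a positive constant. Part 3 then forces $\chi_S>cN$.

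For the last assertion, note that $\Lambda$ is convex in $T$. For small $\delta$ we have $\lambda_+-\Lambda(T_{\rm SG},\delta)\ge c\delta$ and $T_+-T_{\rm SG}\le C\sqrt\delta$. Hence $\lambda_+-\Lambda\ge c'\sqrt\delta\,(T_+-T)$ on $[T_{\rm SG},T_+]$. Since $\omega=O(\delta^3)$, the assertion follows. ∎

## 4 Arbitrary Lesions and Fields at Small Load

We now drop the restriction on $\delta$ and allow external fields. Let $G_h\propto e^{\mathcal H(\sigma)+h\cdot\sigma}$ on $\{\pm1\}^N$, where $h$ may depend on the patterns. Every lesioned network, in any field, is a limit of these measures: send $h_i\to+\infty$ outside $S$ and cancel the field that this induces on $S$.

In this section and Appendix B, $C$ denotes an absolute constant. We identify $p/N$ with $\alpha$, at a cost $O(1/N)$. Put

$$T_0=1+2\sqrt\alpha-c_*\alpha^{3/4},\qquad c_*=\frac43\Big(\frac\pi2\Big)^{1/4}=1.49\ldots$$

**Theorem 2.** *There are absolute constants $\alpha_0,C>0$ such that the following hold for $0<\alpha<\alpha_0$.*

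*(a) If $T_{\rm SG}<T\le T_0$, then $(T,\delta)$ is unstable for $\delta=(2\alpha/\pi)^{1/4}$.*

*(b) If $T\ge T_0+C\alpha^{11/12}$, then w.h.p., for all $h\in\mathbb R^N$ and all functions $f$,*

$$\mathrm{Var}_{G_h}f\le C_\alpha\sum_i\big\langle\mathrm{Var}(f\,|\,\sigma_j,\ j\ne i)\big\rangle, \tag{10}$$

*where $C_\alpha$ depends only on $\alpha$. The same holds for every lesioned network. In particular $\max_S\chi_S\le C_\alpha$.*

Inequality (10) says that the Glauber dynamics has a relaxation time of a bounded number of sweeps.

*Proof of (a).* The given $\delta$ minimizes $\alpha/\delta+\pi\delta^3/6$, and the minimum is $c_*\alpha^{3/4}$. Hence

$$\Lambda\le1+2\sqrt\alpha-\frac\pi6\delta^3+O(\alpha^{5/4}),\qquad \lambda_+\frac{1-2\omega}{1-\omega}=1+2\sqrt\alpha+\alpha-\frac\pi6\delta^3+O(\alpha^{5/4}).$$

Theorem 1(b) applies for small $\alpha$.

*Proof of (b).* Couple $\sigma$ to $z\in\mathbb R^p$ through the weight $\exp(-T|z|^2/2+z\cdot A^{\sf T}\sigma+h\cdot\sigma)$. The law of $\sigma$ is $G_h$. The law $\nu_{T,h}$ of $z$ has density proportional to $e^{-U}$, where

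$$U(z)=\frac T2|z|^2-\sum_i\ln\cosh\theta_i,\qquad\theta_i=h_i+a_i\cdot z .$$

Put

$$\lambda=\lambda_++\alpha,\qquad\eta=\alpha^{5/12},\qquad T'=\lambda+\eta .$$

W.h.p. $W\preceq\lambda\le2$. We first work at the temperature $T'$, where the Hessian of $U$ is

$$H=T'-W+P\succeq\eta,\qquad P(z)=\sum_i\tanh^2\theta_i\;a_ia_i^{\sf T}.$$

Write $\mathsf E$ for expectation under $\nu_{T',h}$ and $\Gamma$ for the covariance of $z$. Put $\bar P=\mathsf EP$, $\bar H=\mathsf EH$ and $\Delta=P-\bar P$. We use the Brascamp–Lieb inequality [10], $\mathrm{Var}F\le\mathsf E[\nabla F^{\sf T}H^{-1}\nabla F]$.

*Step 1: the Hessian may be averaged.* For fixed $x$, the Jacobian of $z\mapsto P(z)x$ is $\sum_ic_ia_ia_i^{\sf T}$, with $c_i=2\tanh\theta_i\,\mathrm{sech}^2\theta_i\,(a_i\cdot x)$. Its squared Hilbert–Schmidt norm is

$$\sum_{i,j}c_ic_jK_{ij}^2\le\alpha\lambda\sum_ic_i^2\le8\alpha\,x^{\sf T}Px .$$

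Here we used Schur's bound $\|K\circ K\|\le\|K\|\max_iK_{ii}$ for the entrywise product. Applying Brascamp–Lieb to each coordinate of $Px$ gives $\mathsf E\Delta^2\preceq(8\alpha/\eta)\bar P$.

Brascamp–Lieb and the resolvent identity also give

$$\Gamma\preceq\mathsf EH^{-1}=\bar H^{-1}+\bar H^{-1}\,\mathsf E[\Delta H^{-1}\Delta]\,\bar H^{-1}.$$

The middle expectation is at most $M=8\alpha^{1/6}\bar P$. For small $\alpha$ we have $0\preceq M\prec\bar H$, so $\bar H^{-1}+\bar H^{-1}M\bar H^{-1}\preceq(\bar H-M)^{-1}$. Therefore

$$\Gamma^{-1}\succeq\eta+(\lambda-W)+(1-8\alpha^{1/6})\bar P. \tag{11}$$

*Step 2: no field makes $\bar P$ small in a soft direction.* Call a unit vector $x$ *soft* if $x^{\sf T}(\lambda-W)x\le2\alpha^{3/4}$, and put $u_i=\xi_i\cdot x$. Appendix B shows that w.h.p. every soft $x$ satisfies

$$\frac1N\#\{i:|u_i|\le r\}\le\sqrt{2/\pi}\,(1+C\alpha^{1/4})\,r+C\sqrt\alpha\quad\text{for all }r\ge0, \tag{12}$$

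$$\sum_iu_i^2\,a_ia_i^{\sf T}\succeq1-C\alpha^{1/6}. \tag{13}$$

These statements do not involve $h$.

Let $t_i=\mathsf E\tanh^2\theta_i$ and $\bar t=N^{-1}\sum_it_i$. Let $v_i=\mathrm{Var}\,\theta_i=a_i^{\sf T}\Gamma a_i$, so that $v_i\le\alpha/\eta$. The variable $\theta_i'=\theta_i(v_i/\mathsf E\theta_i^2)^{1/2}$ is log-concave and has second moment $v_i$. By the equivalence of moments for log-concave laws, its fourth moment is at most $Cv_i^2$. Since $|\theta_i'|\le|\theta_i|$ and $\tanh^2y\ge y^2-\frac23y^4$,

$$t_i\ge(1-C\alpha/\eta)\,v_i. \tag{14}$$

Integration by parts gives

$$\mathsf E[(z-\mathsf Ez)\cdot\nabla U]=p,\qquad\mathsf E|\nabla U|^2=\mathrm{tr}\,\bar H=p\,(T'-1+\bar t\,).$$

By Cauchy–Schwarz, $\mathrm{tr}\,\Gamma\ge p/(T'-1+\bar t\,)$. Together with (13), this yields

$$\frac1N\sum_iv_iu_i^2\ge(1-C\alpha^{1/6})\frac\alpha{T'-1+\bar t}. \tag{15}$$

The last factor has the form of the cluster term in (1).

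Let $b=(\pi\alpha/2)^{1/4}$. Since $0\le t_i\le1$,

$$t_iu_i^2\ge b^2t_i-(b^2-u_i^2)_++t_i(u_i^2-b^2)_+ .$$

Integrating (12) against $2r\,dr$ on $[0,b]$ gives

$$\frac1N\sum_i(b^2-u_i^2)_+\le\frac23b\sqrt\alpha+C\alpha .$$

For the last term we use (14), (15) and $b^2v_i\le C\alpha^{13/12}$. The result is

$$x^{\sf T}\bar Px=\frac1N\sum_it_iu_i^2\ge b^2\bar t+\frac{(1-C\alpha^{1/6})\,\alpha}{T'-1+\bar t}-\frac23b\sqrt\alpha-C\alpha .$$

Add and subtract $b^2(T'-1)\le C\alpha^{11/12}$, and apply the arithmetic–geometric mean inequality to the first two terms. Whatever the value of $\bar t$,

$$x^{\sf T}\bar Px\ge\frac43b\sqrt\alpha-C\alpha^{11/12}=c_*\alpha^{3/4}-C\alpha^{11/12}.$$

For a unit vector that is not soft, the term $\lambda-W$ in (11) already contributes more than this. Hence, for every $h$,

$$\Gamma\preceq(\eta+\kappa)^{-1},\qquad\kappa=c_*\alpha^{3/4}-C\alpha^{11/12}. \tag{16}$$

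*Step 3: lowering the temperature.* Suppose $T\ge\lambda-\kappa+\alpha$, which follows from the hypothesis of (b) when its constant is large enough. We claim that under $\nu_{T,h}$, with $\mathsf E$ now referring to this measure,

$$\mathrm{Var}F\le C'_\alpha\,\mathsf E|\nabla F|^2. \tag{17}$$

For $T\ge T'$ this is Brascamp–Lieb. Otherwise put $\tau=T'-T\le\eta+\kappa-\alpha$. Given $z$, draw a Gaussian vector $y$ with mean $\tau z$ and covariance $\tau$.

The law of $z$ given $y$ is $\nu_{T',h}$ tilted by $e^{y\cdot z}$. This is a translate of $\nu_{T',h+Ay/T'}$, so (16) applies to it. The negative log-density of $y$ therefore has Hessian

$$\tau^{-1}-\mathrm{Cov}(z|y)\succeq\alpha/(\eta+\kappa)^2 .$$

Moreover $\mathrm{Var}(F|y)\le\eta^{-1}\mathsf E[|\nabla F|^2|y]$ and

$$\big|\nabla_y\mathsf E[F|y]\big|^2=|\mathrm{Cov}(z,F|y)|^2\le\eta^{-1}\mathrm{Var}(F|y).$$

The law of total variance, with Brascamp–Lieb for $y$, proves (17).

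*Step 4: back to the spins.* Given $z$ the spins are independent, so

$$\big|\nabla_z\mathsf E[f|z]\big|^2=|A^{\sf T}\mathrm{Cov}(\sigma,f|z)|^2\le2\,\mathrm{Var}(f|z).$$

By (17), $\mathrm{Var}f\le(1+2C_\alpha')\,\mathsf E\,\mathrm{Var}(f|z)$. Apply the Efron–Stein inequality given $z$. Then remove $z$ from the conditioning, which can only increase an expected conditional variance. This gives (10).

Both sides of (10) are continuous in the measure, so it passes to lesioned networks. Taking $f$ linear bounds $\chi_S$. ∎

## 5 Discussion

Theorem 1 gives a physical meaning to the double root found by NT. To illustrate its size, take $\alpha=0.1$, for which $T_{\rm SG}\approx1.316$. Deleting one per cent of the neurons at random lowers the transition temperature to about $1.305$. Deleting the one per cent chosen in section 3 raises it to about $1.376$.

Theorem 2 shows how fragile the cluster effect is at small load. In the intact network the cluster terms lower the transition from the naive mean-field value $1+2\sqrt\alpha$ to $1+\sqrt\alpha$. Deleting a fraction of order $\alpha^{1/4}$ of the neurons undoes this shift to leading order.

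There is also a consequence for Plefka's expansion. On the face where $m_i=1$ for $i\notin S$, the function (4) of the intact network equals $\Phi_S$ plus an affine function. Under the hypothesis of Theorem 1(b), the even function $\Phi_S$ satisfies $\Phi_S(\pm m)\ge\Phi_S(0)+c$. The exact Legendre transform from which NT start is convex. It must therefore differ from their resummed free energy by order $N$ at one of these three points, although $T>T_{\rm SG}$.

The closest earlier result known to us is due to Gufler, Schertzer and Schmidt [11, Theorem 1.2]. For the Sherrington–Kirkpatrick model they found disorder-dependent magnetizations at which the TAP Hessian has the wrong sign within the high-temperature region. That is a statement about the TAP functional. Theorem 1 concerns the Gibbs measure, and it includes a matching bound over all lesions.

For arbitrary fields, the spectral criterion of [12, 13] gives (10) when $T>(1+\sqrt\alpha)^2$; see [14] for refinements of that criterion. For small $\alpha$, Theorem 2 goes below this temperature by about $c_*\alpha^{3/4}$. It also shows that no bound uniform in the field can improve the constant $c_*$.

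Several of our tools come from elsewhere. The use of many nearly equidistant replicas to obtain a TAP formula uniform in $m$ follows Subag [15] and Chen, Panchenko and Subag [16]; Belius [17] gives another TAP upper bound. The second moment at restricted energy follows [3, 18]. The use of a small gradient to control a lower tail is an idea of Talagrand [19]. Steps 3 and 4 of section 4 adapt [12, 20].

Some questions remain open. The two bounds of Theorem 1 do not coincide at fixed $\delta$, and we have not determined the optimal lesion when both $\alpha$ and $\delta$ are of order one. Nor have we described the ordered state beyond showing that $\chi_S$ is of order $N$.

## Appendix A. Proof of part 1 of Proposition 1

A *design* consists of a set $S$, a partition of $S$ into at most $k$ classes, and a vector $m$ that is constant on each class and equal there to an attainable mean spin. There are at most $(k+1)^N(N+1)^k$ designs.

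Let $\Sigma$ be the set of configurations with these class means. For $\sigma\in\Sigma$ put $\rho=\sigma-m$, so that $|\rho|^2=Nd$ with $d=s-q$. Define

$$\Psi(\xi)=\ln\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}e^{\mathcal H(\rho)}.$$

We first prove that for any fixed $k$, $\varepsilon>0$ and $M$, and all large $N$, every design satisfies

$$\mathbb P\big(\Psi\le N(\varphi(d)-\varepsilon)\big)\le e^{-MN}. \tag{A1}$$

Since $\Psi\ge0$, we may assume that $d$ is bounded away from zero. It suffices to argue along a sequence of designs for which $d$ converges.

*First moment.* Put

$$t=\frac d{T-d},\qquad j=\frac{t-\ln(1+t)}2,\qquad u=\frac{A^{\sf T}\rho}{\sqrt d}.$$

Call $\sigma$ *high* if $|u|^2\ge p(1+t)$. A high configuration has $\mathcal H(\rho)\ge pt/2$. Let $Y$ be the fraction of $\Sigma$ that is high.

The coordinates of $u$ are independent, and their common law does not depend on $\sigma\in\Sigma$. They are asymptotically standard normal. By the uniform integrability supplied by (3), $\mathbb Ee^{\gamma u_\mu^2/2}\to(1-\gamma)^{-1/2}$ for $\gamma<1$. The Gärtner–Ellis theorem gives

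$$\mathbb EY=e^{-pj+o(N)}. \tag{A2}$$

*Second moment.* For $\sigma,\sigma'\in\Sigma$ let $Q=\rho\cdot\rho'/N$ and $r=Q/d$. Put

$$y=\sqrt{1+t^2r^2},\qquad\theta=t/y,\qquad x=\frac{1+t}{1+\theta}\in[1,y].$$

Chernoff's bound and (3), with $\gamma=\theta/(1+\theta)$, give

$$\frac1p\ln\mathbb P(\sigma,\sigma'\text{ high})\le-2j+(x-1-\ln x)+\ln y\le-2j+y-1\le-2j+\frac{t^2r^2}2 .$$

Here $pt^2r^2=pQ^2/(T-d)^2\le(1-\zeta)NQ^2$, where $\zeta=1-\alpha/(T-1)^2$. This number is positive precisely because $T>T_{\rm SG}$.

Now draw $\sigma,\sigma'$ independently and uniformly from $\Sigma$. Their joint empirical laws in the classes can take at most $(N+1)^k$ values. Each value has probability at most $(N+1)^{2k}\exp(-\sum_cN_cD_c)$, where $N_c$ is the size of class $c$ and $D_c$ is the mutual information of the joint law in it.

Let $Q_c$ be the covariance of that joint law. Its $\ell^1$ distance from the product of its marginals is $|Q_c|$, so Pinsker's inequality gives $D_c\ge Q_c^2/2$. Since $NQ=\sum_cN_cQ_c$ and $\sum_cN_c\le N$, we get $\sum_cN_cD_c\ge NQ^2/2$.

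Fix $\kappa>0$, and let $Y'$ be the fraction of pairs that are both high and have $|Q|>\kappa$. We have shown that

$$\mathbb EY^2\le e^{o(N)}(\mathbb EY)^2,\qquad\mathbb EY'\le e^{-\zeta\kappa^2N/2+o(N)}(\mathbb EY)^2 .$$

By the Paley–Zygmund and Markov inequalities and (R1), the event

$$\mathcal E=\{Y\ge\mathbb EY/2,\quad Y'\le\kappa^2Y^2,\quad\|K\|\le C_0\}$$

has probability at least $e^{-o(N)}$.

*Lower tail.* Regard $\xi$ as a real $N\times p$ matrix. Fix a sample $\xi^0\in\mathcal E$, and let $\pi$ be the uniform measure on its high configurations. By Jensen's inequality, for every real $\xi$,

$$\Psi(\xi)\ge\ln Y(\xi^0)+\frac\beta{2N}\int|\xi^{\sf T}\rho|^2d\pi .$$

The right side is convex in $\xi$. By (A2), its value at $\xi^0$ is at least $-pj+pt/2-o(N)=N\varphi(d)-o(N)$. Its gradient there is $(\beta/N)\big(\int\rho\rho^{\sf T}d\pi\big)\xi^0$, whose squared Hilbert–Schmidt norm is at most

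$$\beta^2C_0N\int Q^2\,d\pi^{\otimes2}\le2\beta^2C_0\kappa^2N .$$

Thus $\xi^0$ is at Euclidean distance at least $c\varepsilon\sqrt N/\kappa$ from the convex set $\mathcal B=\{\Psi\le N(\varphi(d)-\varepsilon)\}$.

For independent signs and convex $\mathcal B$, Talagrand's inequality [21] states that

$$\mathbb P(\xi\in\mathcal B)\;\mathbb P\big(\mathrm{dist}(\xi,\mathcal B)\ge\ell\big)\le e^{-\ell^2/16}.$$

Hence $\mathbb P(\mathcal B)\le\exp\big(-c^2\varepsilon^2N/(16\kappa^2)+o(N)\big)$. Taking $\kappa$ small proves (A1).

*General $m$.* By (A1) and a union bound, for each fixed $k$, w.h.p. all designs satisfy $\Psi\ge N(\varphi(d)-\varepsilon)$. Assume also that $\|K\|\le C_0$.

Let $S$ and $m\in[-1,1]^S$ be arbitrary, and fix a small $\gamma>0$. Put $b=Km$. Let $b_i'=0$ if $|b_i|>1/\gamma$, and otherwise let $b'_i$ be $b_i$ rounded to a multiple of $\gamma$. Then $\sum_i|b_i-b'_i|\le C\gamma N$.

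Partition $S$ according to the value of $b_i'$ and the interval of length $\gamma$ containing $m_i$. This gives at most $k=k(\gamma)$ classes. Choose attainable class means $m'$ with $|m-m'|^2\le2\gamma^2N+8k$.

For $\sigma$ in the resulting set $\Sigma$, the vector $\rho=\sigma-m'$ satisfies $b'\cdot\rho=0$, $|\rho_i|\le2$ and $|\rho|\le\sqrt N$. Hence $|m'^{\sf T}K\rho|\le C\gamma N$, and

$$\mathcal H(\sigma)\ge\mathcal H(m')+\mathcal H(\rho)-C\gamma N .$$

Since $2^{-|S|}|\Sigma|\ge(N+1)^{-k}e^{-\sum_iI(m_i')}$, it follows that

$$N^{-1}\ln Z_S\ge\Phi_S(m')-\varepsilon-C\gamma-o(1).$$

On $\{\|K\|\le C_0\}$, the functions $\Phi_S$ have a common modulus of continuity in the distance $|m-m'|/\sqrt N$. As $\gamma$ and $\varepsilon$ are arbitrary, part 1 follows. ∎

## Appendix B. Derivation of equations (12) and (13)

We first show that soft vectors are spread over many patterns. For $\alpha<1$ and $\lambda>\lambda_+$, the Marchenko–Pastur law gives

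$$\int\frac{d\varrho_W(y)}{\lambda-y}\le\int\frac{d\varrho_W(y)}{\lambda_+-y}=\frac1{\sqrt\alpha(1+\sqrt\alpha)} .$$

By (R1) and (R2), w.h.p. $w^{\sf T}(\lambda-W)^{-1}w\le\alpha^{-1/2}|w|^2$ for all $w$ with at most $1/\alpha$ nonzero entries.

Let $x$ be soft, and let $w$ consist of its entries that exceed $\sqrt\alpha$ in modulus. By Cauchy–Schwarz,

$$|w|^4=(w\cdot x)^2\le x^{\sf T}(\lambda-W)x\cdot w^{\sf T}(\lambda-W)^{-1}w\le2\alpha^{1/4}|w|^2 .$$

Therefore

$$|w|^2\le2\alpha^{1/4},\qquad\max_\mu x_\mu^2\le2\alpha^{1/4}. \tag{B1}$$

Next consider the sets $\{\xi:|\xi\cdot x|\le r,\ |\xi\cdot y|\le r'\}$, with arbitrary $x,y\in\mathbb R^p$ and $r,r'\ge0$. Each is an intersection of four half-spaces, so this class has Vapnik–Chervonenkis dimension at most $Cp$. The expected maximal difference between their empirical and true probabilities is at most $C\sqrt{p/N}$ [9, Theorem 8.3.23]. By the bounded differences inequality, this maximal difference is w.h.p. at most $C\sqrt\alpha$.

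Let $\xi$ be a fresh uniform sign vector. The entries of $x-w$ are at most $\sqrt\alpha$ in modulus. Conditioning on $\xi\cdot w$ and applying the Berry–Esseen theorem to $\xi\cdot(x-w)$ gives

$$\mathbb P(|\xi\cdot x|\le r)\le\sqrt{2/\pi}\,\frac r{|x-w|}+C\sqrt\alpha .$$

With (B1) and the uniform bound above, this proves (12).

For (13), let $y$ be a unit vector and put $X=(\xi\cdot x)^2$, $X'=(\xi\cdot y)^2$. By (B1),

$$\mathbb EXX'=1+2(x\cdot y)^2-2\sum_\mu x_\mu^2y_\mu^2\ge1-4\alpha^{1/4}.$$

Since $\mathbb EX^3,\mathbb EX'^3\le15$, truncating both factors at $L$ lowers this expectation by at most $30/L$. The truncated product is

$$\min(X,L)\min(X',L)=\int_0^L\!\!\int_0^L\mathbf 1\{X>r,\ X'>r'\}\,dr\,dr' .$$

By inclusion–exclusion and the uniform bound, its empirical mean is within $CL^2\sqrt\alpha$ of its expectation. Taking $L=\alpha^{-1/6}$ gives

$$\frac1N\sum_i(\xi_i\cdot x)^2(\xi_i\cdot y)^2\ge1-C\alpha^{1/6}$$

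for all unit $y$, which is (13). ∎
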